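# Isolated critical solutions of smooth equations: the index decides $C^2$-stability exactly up to dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract** An isolated solution of a square system of equations survives all small perturbations if its topological index is nonzero. We determine the dimensions in which the converse holds for perturbations that are small together with their first two derivatives. For infinitely differentiable equations, and also for polynomial ones, it holds if and only if there are at most three variables. For equations of class $C^2$, it holds if and only if there are at most two. The positive results remain valid in any dimension when the corank of the Jacobian obeys these bounds. Beyond them, a solution of index zero can force arbitrarily many solutions of every nearby equation whose solutions are nonsingular. We show this by explicit polynomials in four variables, starting with a cubic one, and for $C^r$-small perturbations, $2\le r<\infty$, by mappings of class $C^{2r-1}$ in three variables. For isolated solutions with the same quadratic part as in our polynomial examples, we introduce two partial indices that give a necessary and sufficient condition for stability.

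**Keywords** Nonlinear equations · Critical solutions · Stability · Topological degree · Removal of zeros · Quadratic mappings

**Mathematics Subject Classification** 47J07 · 49J53 · 55M25 · 58K60

## 1 Introduction

We study an isolated solution $\bar u$ of the equation

$$\Phi(u)=0, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ is at least twice continuously differentiable near $\bar u$. The *corank* of $\bar u$ is $\dim\ker\Phi'(\bar u)$. An isolated solution is critical in the sense of Izmailov, Kurennoy and Solodov [9, Definition 1] exactly when its corank is positive.

According to [9], singular noncritical solutions survive only very special perturbations, while critical solutions satisfying a 2-regularity condition survive large classes of them. See also [2] for constrained equations. This raises the question of which critical solutions survive *all* perturbations that are small in the sense natural for a second-order theory.

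**Definition 1** Let $\Phi$ be of class $C^r$ near an isolated solution $\bar u$. This solution is *$C^r$-stable* if for every small $\delta>0$ there exists $\varepsilon>0$ such that every mapping $\Psi$ satisfying

$$\|\Psi-\Phi\|_{C^r(\bar B(\bar u,\delta))}<\varepsilon \tag{2}$$

has a zero in $B(\bar u,\delta)$. It *splits into at least $m$ solutions* under $C^r$-small perturbations if $\varepsilon$ can be chosen so that every $\Psi$ satisfying (2), and having only nonsingular zeros in $B(\bar u,\delta)$, has at least $m$ of them.

For $m\ge1$ the second property implies the first. Also, $C^2$-stability implies stability in every stronger topology.

The classical sufficient condition for stability is that the *index* of $\bar u$, i.e., the degree of $\Phi$ on a small ball around it, be nonzero. For solutions of finite multiplicity, the index is given by an algebraic formula [4]. By Hopf's theorem, a solution of index zero can be removed by a uniformly small perturbation. Removal with control of derivatives was studied by Simon and Titus [11] and by Anker [1]; see also [10]. Coffman and Lebl [3, Question 4.3] asked whether it can be achieved along a smooth, analytic or polynomial family.

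Our main result finds the exact range of validity of the index criterion for $C^2$-small perturbations.

**Theorem 1** *Consider the assertion: an isolated solution of (1) is $C^2$-stable if and only if its index is nonzero.*

*(a) It holds for all $\Phi$ of class $C^2$ if and only if $p\le2$.*

*(b) It holds for all $\Phi$ of class $C^\infty$ if and only if $p\le3$. The same is true for polynomial $\Phi$.*

Section 2 prepares the tools for removing a solution, and Sect. 3 proves the positive statements. Section 4 shows that in three variables the answer depends on the smoothness of the *unperturbed* mapping. Section 5 deals with four variables. There, for instance, the real cubic system

$$xy=0,\qquad x\bar y+\bar x^3+y^3=0,\qquad (x,y)\in\mathbb C^2=\mathbb R^4,$$

has a unique solution, whose index is zero, and which splits into at least four solutions. The mechanism is related to [9]: the nonzero solutions of the quadratic part of this system are noncritical, and it is their instability that makes the critical solution stable.

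Some notation is needed. A mapping is *zero-free* if it does not take the value $0$. An isolated solution is *removable* if it is not $C^2$-stable. The ball $B(u,\delta)$ is open, and $\bar B(u,\delta)$ is its closure. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. For $\rho>0$, set

$$\Psi^{[\rho]}(u)=\rho^{-2}\Psi(\rho u).$$

## 2 Removing a solution

Removability is unaffected by local $C^2$ changes of variables, and by multiplication of $\Phi$ by an invertible $C^2$ matrix function. We use the following standard facts.

*Hopf's theorem* [7, Chapter 5]. Let $X$ be a compact connected oriented $m$-manifold. A continuous zero-free mapping $\partial X\to\mathbb R^m$ of degree zero has a zero-free extension to $X$.

*The slice formula.* Let $\Omega\subset\mathbb R^2$ be an open disc, and let $\Psi=(f,g):[a,b]\times\bar\Omega\to\mathbb R\times\mathbb R^2$ be continuous. Suppose that at each point of $[a,b]\times\partial\Omega$, either $f<0$ or $g\ne0$. For a zero-free slice $\Psi(s,\cdot)$, let $W(s)$ be the degree of $g(s,\cdot)$ on the set $\{f(s,\cdot)>0\}$. If both end slices are zero-free, counting the boundary preimages of the ray $\mathbb R_+\times\{0\}$ gives

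$$\deg\Psi=W(b)-W(a). \tag{3}$$

*Malgrange's preparation theorem*, in two forms; see [8, Theorem 7.5.5] and [5, Chapter IV].

- **(M1)** Let $h(x,\lambda)$ be a complex-valued $C^\infty$ function, $x\in\mathbb R$, and let $h(\cdot,0)$ have a zero of finite multiplicity $k$ at $0$. Then $h$ is locally the product of a zero-free $C^\infty$ function and a monic polynomial in $x$ of degree $k$ with coefficients smooth in $\lambda$. Both can be taken real if $h$ is real.
- **(M2)** Let $J$ be an ideal of $C^\infty$ germs in $(v,\lambda)$. If finitely many germs $e_i$ span the quotient by $J+\langle\lambda\rangle$ over $\mathbb R$, then every germ is congruent modulo $J$ to some $\sum a_i(\lambda)e_i$ with smooth $a_i$.

In the rest of this section, $\Phi$ is of class $C^2$ and has an isolated zero at $0$. The first lemma says that components of order higher than two impose only topological restrictions.

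**Lemma 1** *Let $\Phi=(f,G)$, where $G'(0)=0$ and $G''(0)=0$; the block $f$ may be absent. Suppose that, on a fixed closed ball around $0$, for all $\rho,\varepsilon>0$ there is a zero-free $C^2$ mapping $(\tilde f,\tilde G)$ with $\|\tilde f-f\|_{C^2}<\varepsilon$ and $\tilde G=G$ outside $B(0,\rho)$. Then $0$ is removable.*

*Proof* Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $\bar B(0,1)$ and supported in $B(0,2)$. For $\sigma\in(0,1)$, set

$$\tau(u)=1-(1-\sigma)\chi(u/\rho). \tag{4}$$

Then $(\tilde f,\tau\tilde G)$ is zero-free. As $\sigma\to0$, the mapping $\tau\tilde G$ tends in $C^2$ to $(1-\chi(\cdot/\rho))G$. The latter tends to $G$ in $C^2$ as $\rho\to0$. □

Now let $\Phi'(0)=0$ and $Q(u)=\frac12\Phi''(0)[u,u]$. Then $\Phi^{[\rho]}\to Q$ in $C^2$ on compact sets as $\rho\to0$. Fix a compact convex neighborhood $D$ of $0$ with smooth boundary $S$, and put

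$$\mathscr U_\varepsilon=\{\phi\in C^2(S,\mathbb R^p)\mid \phi\text{ is zero-free},\ \|\phi-Q\|_{C^2(S)}<\varepsilon\}.$$

An *$\varepsilon$-filling* is a zero-free mapping $\Psi:D\to\mathbb R^p$ with $\|\Psi-Q\|_{C^2(D)}<\varepsilon$.

**Lemma 2** *Suppose that for every $\varepsilon>0$ and all sufficiently small $\rho>0$, the mapping $\Phi^{[\rho]}|_S$ can be joined by a path in $\mathscr U_\varepsilon$ to the restriction of an $\varepsilon$-filling $\Psi$. Then $0$ is removable.*

*Proof* As $\mathscr U_\varepsilon$ is open, we can take the path $\phi_s$, $s\in[0,1]$, smooth in $s$ and constant near its ends. Let $|u|_D$ be the gauge of $D$. For a function $\kappa$, define the linear operator

$$(T_\kappa F)(u)=\frac{|u|_D^2}{\kappa(|u|_D)^2}\,F\Big(\kappa(|u|_D)\frac{u}{|u|_D}\Big).$$

It leaves $Q$ fixed. Choose smooth nondecreasing functions $\kappa_1,\kappa_2$ as follows: $\kappa_1(t)=1$ for $t\le1$ and $\kappa_1(t)=t$ for $t\ge2$, while $\kappa_2(t)=t$ for $t\le1/2$ and $\kappa_2(t)=1$ for $t\ge1$. For $L>0$, set

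$$F(u)=\begin{cases}(T_{\kappa_1}\Phi^{[\rho]})(u)&\text{if }|u|_D\ge1,\\ |u|_D^2\,\phi_{-L^{-1}\ln|u|_D}(u/|u|_D)&\text{if }e^{-L}\le|u|_D\le1,\\ e^{-2L}(T_{\kappa_2}\Psi)(e^Lu)&\text{if }|u|_D\le e^{-L}.\end{cases}$$

This is a zero-free $C^2$ mapping, equal to $\Phi^{[\rho]}$ outside $2D$. For small $\rho$, we have $\|F''-Q''\|\le C\varepsilon+O(1/L)$ on $2D$, where $C$ depends only on $D$. Indeed, each differentiation of the path parameter contributes a factor $1/L$.

Take $L$ large. Then $F^{[1/\rho]}-\Phi$ is supported in $2\rho D$ and has second derivative $O(\varepsilon)$. Hence its $C^2$ norm is $O(\varepsilon)$. □

Paths in $\mathscr U_\varepsilon$ are easy to find in the following situation, in which all nonzero solutions of $Q(u)=0$ are noncritical. Suppose that near each component of $Z=S\cap Q^{-1}(0)$, multiplication by a smooth invertible matrix function brings $Q|_S$ to the form $(n,0)$, where $n$ is a submersion. Apply the same multiplication to a mapping $\phi$ close to $Q$, and denote the result by $(\phi^1,\phi^2)$. Near $Z$, the set $\{\phi^1=0\}$ is a graph over $Z$. The restriction of $\phi^2$ to this graph, regarded as a mapping on $Z$, will be called the *trace* of $\phi$.

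**Lemma 3** *In this situation, for every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Two elements of $\mathscr U_{\varepsilon'}$ whose traces are homotopic through zero-free mappings can be joined in $\mathscr U_\varepsilon$.*

*Proof* We can assume that both mappings are smooth. By the implicit function theorem, composition with isotopies that are $C^2$-close to the identity makes both first blocks equal to $n$ on a fixed neighborhood of $Z$.

The homotopy of traces can be made $C^2$-small: scale the first trace down, follow a scaled-down smooth homotopy, and scale up again. Now interpolate linearly between the two mappings, and correct the second block near $Z$, using a fixed cutoff function, so that its values on $Z$ follow this homotopy. The resulting mappings have no zeros on $Z$ by construction. They have none near $Z$ because $n\neq0$ there, and none elsewhere because they are close to $Q$. □

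## 3 Solutions of corank at most three

**Theorem 2** *Let $\bar u$ be an isolated solution of (1) of index zero. Suppose that either its corank is at most two and $\Phi$ is of class $C^2$, or its corank is three and $\Phi$ is of class $C^\infty$. Then $\bar u$ is removable.*

Nothing is assumed here about $\Phi''(\bar u)$, and the multiplicity of $\bar u$ may be infinite. The degenerate cases are organized by the following classical fact.

**Lemma 4** *Let $\mathscr Q$ be a linear space of degenerate quadratic forms on $\mathbb R^3$, with $\dim\mathscr Q\ge2$. Then these forms either have a common linear factor, or depend on only two variables in suitable coordinates.*

*Proof* The space contains a form of rank two. Choose coordinates $(v,t)\in\mathbb R^2\times\mathbb R$ in which this form is $\langle A_0v,v\rangle$. For any form $\langle Av,v\rangle+2t\langle b,v\rangle+ct^2$ in $\mathscr Q$, we have

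$$c\det(\lambda A_0+A)-\langle\operatorname{adj}(\lambda A_0+A)b,b\rangle=0\quad\forall\,\lambda\in\mathbb R.$$

Hence $c=0$, and if $b\ne0$, then $\langle b,v\rangle$ divides both $\langle A_0v,v\rangle$ and $\langle Av,v\rangle$. The vectors $b$ therefore form a subspace of dimension at most one. If it is trivial, the second alternative holds. Otherwise, the forms with $b\ne0$ have a common linear factor and span $\mathscr Q$. □

*Proof (of Theorem 2)* By the inverse function theorem, $\Phi$ can be brought to the form $(\varphi(u,v),v)$, where the dimension of $u$ is the corank, and $\varphi(\cdot,0)$ has zero derivative and an isolated zero of index zero at $0$. If $\psi$ is zero-free and close to $\varphi(\cdot,0)$, then

$$(\varphi(u,v)+\psi(u)-\varphi(u,0),\ v)$$

is zero-free and close to $\Phi$. We can therefore assume that $\bar u=0$, $\Phi'(0)=0$ and $p\le3$.

If $p=1$, then $\Phi$ does not change sign, and adding a small constant removes the zero. Let $p\in\{2,3\}$, and let $\mathscr Q$ be the span of the components of $Q$. Adding a constant also works if $\mathscr Q$ contains a definite form, so we exclude this case.

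**Case 1: $\dim\mathscr Q\le1$.** If $\mathscr Q=\{0\}$, apply Hopf's theorem and Lemma 1. Otherwise, we can write $\Phi=(f,G)$ and $u=(x,v)$, where $f$ and $x$ are scalar, $G''(0)=0$, and $\partial^2f/\partial x^2(0)>0$. Let $m(v)$ be the minimum of $f(\cdot,v)$ near $0$. Then $m(0)=0$.

Fix a small ball $\Delta=\{\|v\|\le\rho\}$ and a smooth function $\chi\ge0$ supported in its interior, with $\chi(0)=1$. For small $\sigma>0$ and $\sigma'\ge0$, put

$$\tilde f=f-\sigma+\sigma'\chi(v),\qquad \tilde m=m-\sigma+\sigma'\chi.$$

The mapping $(\tilde f,G)$ has no zeros with $\|v\|\ge\rho/2$ in a fixed neighborhood of $0$. For almost all $\sigma$, the part $X$ of $\{\tilde f=0\}$ lying over $\Delta$ is a compact oriented manifold, with boundary over $\partial\Delta$. By strict convexity in $x$, it consists of two copies of $\Delta\cap\{\tilde m\le0\}$, glued along $\{\tilde m=0\}$.

The boundary degrees of $G$ on the components of $X$ add up, up to sign, to the index, which is zero. By Hopf's theorem and Lemma 1, it suffices to make each of them vanish.

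Suppose first that $m>0$ somewhere in $\Delta$. Take $\sigma'=0$ and $\sigma<\max_\Delta m$. Each component $K$ of $\Delta\cap\{m\le\sigma\}$ meets $\{m=\sigma\}$, so the part of $X$ over $K$ is connected. Its boundary degree is, up to sign, the degree of $(f-\sigma,G)$ over a neighborhood of $K$ in $\Delta$. Decreasing $\sigma$ to $0$ shows that this degree vanishes if $0\notin K$. It then vanishes for the remaining component as well.

Suppose next that $m\le0$ on $\Delta$. If $p=3$, take $\sigma'>\sigma$. Then $\tilde m<0$ on the circle $\partial\Delta$ and $\tilde m(0)>0$, so all of $\partial X$ lies in one component of $X$.

If $p=2$, then $\partial X$ consists of four points, and the alternating sum of the signs of $G$ at these points, in their cyclic order, is zero. The choices $\sigma'=0$ and $\sigma'>\sigma$ produce the two possible pairings of adjacent points by arcs of $X$. At least one of them joins only points with equal signs.

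**Case 2: $p=2$ and $\dim\mathscr Q=2$.** In suitable coordinates, $Q=(xy,x^2-y^2)$ or $Q=(xy,x^2)$. The first gives index $\pm2$ and is excluded.

For the second, write $\Phi=(f,g)$. The set $\{f=0\}\setminus\{0\}$ consists locally of four arcs tangent to the half-axes, and $g$ has constant sign on each. It is positive on the two arcs tangent to the $x$-axis. Index zero forces it to be positive on the other two. Hence $(f,g+\sigma)$ is zero-free for $\sigma>0$.

From now on, $p=3$, $\dim\mathscr Q\ge2$, and $\Phi$ is of class $C^\infty$.

**Case 3: $\mathscr Q$ contains a nondegenerate form.** By the Morse lemma, we can assume that

$$\Phi=(q,g),\qquad q(s,w)=s^2-|w|^2,\qquad (s,w)\in\mathbb R\times\mathbb C,$$

where $g$ is complex-valued, with quadratic part $g_0$. Take $D=\bar B(0,\sqrt2)$. The cone $\{q=0\}$ meets $S$ along the two circles $u_\pm(\theta)=\pm(1,e^{i\theta})$, and

$$g_0(u_\pm(\theta))=e^{-2i\theta}P(e^{i\theta})$$

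for a polynomial $P$ of degree at most four. A quadratic form vanishing on the cone is a multiple of $q$, so $\dim\mathscr Q\ge2$ implies $P\ne0$. We regard $P$ as having four roots, some possibly at infinity.

The functions $g^{[\rho]}(u_\pm(\theta))$ are smooth in $(\theta,\rho)$, including at $\rho=0$. Applying (M1) at each root of $P$ on the unit circle gives

$$g^{[\rho]}(u_\pm(\theta))=U^\pm_\rho(\theta)\,e^{-2i\theta}P^\pm_\rho(e^{i\theta}). \tag{5}$$

Here $P_\rho^\pm$ is obtained from $P$ by displacing these roots, $P_\rho^\pm\to P$, and $U^\pm_\rho\to1$ in $C^2$ as $\rho\to0$. To obtain this form, replace each factor $\theta-\theta_j(\rho)$ provided by (M1) by $e^{i\theta}-e^{i\theta_j(\rho)}$.

For small $\rho>0$, no root of $P_\rho^\pm$ is on the unit circle. Give the $j$th root of $P$ the label $a_j^\pm=1$ if the corresponding root of $P^\pm_\rho$ is inside the circle, and $a_j^\pm=0$ otherwise. By (3), index zero means that

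$$\sum_{j=1}^4(a_j^+-a_j^-)=0.$$

The roots can therefore be divided into two pairs, in each of which the differences $a_j^+-a_j^-$ are either $(0,0)$ or $(1,-1)$.

Factor $P=P_1P_2$ accordingly. There are complex-valued linear forms $\ell_1,\ell_2$ on $\mathbb R^3$ with $\ell_k(u_+(\theta))=e^{-i\theta}P_k(e^{i\theta})$. After subtracting a multiple of $q$ from $g$, we have $g_0=\ell_1\ell_2$. For small $\sigma>0$, we replace each $\ell=\ell_k$ by a nearby affine function $\tilde\ell$ that has the prescribed labels on $u_\pm$ and no zeros on the hyperboloid $\{q=-\sigma\}$.

- For a pair of type $(0,0)$, move the roots slightly off the circle according to their labels. After a further small perturbation, $\ell$ is onto $\mathbb C$, and its kernel is a line $\mathbb Re$ with $q(e)\ne0$. If $q(e)>0$, take $\tilde\ell=\ell$. If $q(e)<0$, choose $u_0$ that is $q$-orthogonal to $e$ and satisfies $q(u_0)=-2$, and take $\tilde\ell(u)=\ell(u-\sqrt\sigma u_0)$. On its zero line, $q\le-2\sigma$.
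- For a pair of type $(1,-1)$, both roots lie on the circle. Make them distinct by a small displacement along it. Then $\ell=\omega\ell'$, where $\omega\in\mathbb C\setminus\{0\}$ and $\ell'$ is real. Take the zero-free function $\tilde\ell=\omega(\ell'+i\kappa)$, with small real $\kappa\ne0$. A zero $\theta_0$ of $\ell'(u_+(\theta))$, with derivative $\lambda$, moves on $u_\pm$ to $\theta_0\mp i\kappa/\lambda+O(\kappa^2)$. The derivatives at the two zeros have opposite signs, so one sign of $\kappa$ produces the prescribed labels.

Thus $\Psi=(q+\sigma,\tilde\ell_1\tilde\ell_2)$ is an $\varepsilon$-filling, for any prescribed $\varepsilon$.

On each circle, join (5) to $\tilde\ell_1\tilde\ell_2$ through zero-free loops close to $g_0$. To do so, move each root lying near the unit circle without crossing this circle, and interpolate the remaining zero-free factors linearly. Extend this homotopy to $S$ by linear interpolation and a cutoff, keeping the first component equal to $q$. Finally, move $q$ to $q+\sigma$, which creates no zeros on $S$ when $\sigma$ is small. Lemma 2 applies.

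By Lemma 4, three cases remain.

**Case 4: all forms in $\mathscr Q$ are divisible by $x$, and $x^2\in\mathscr Q$.** Write $u=(x,v)$. By (M1), completion of the square, and (M2), we can assume that

$$\Phi(x,v)=(x^2-c(v),\ A(v)x+E(v))\in\mathbb R\times\mathbb C,$$

where $c$ and $E$ are $O(\|v\|^3)$. Fix a small $\rho>0$. Adding an arbitrarily small constant to $A$, we make it zero-free on a thin annulus $\{\rho'\le\|v\|\le\rho\}$, without creating zeros of $\Phi$ with $\|v\|\ge\rho/2$.

On this annulus, write $E/A=\alpha+i\beta$ and $\zeta=\alpha^2-c+i\beta$. The pair $(c,E)$ is freely determined by $(\alpha,\zeta)\in\mathbb R\times\mathbb C$, and $\Phi(\cdot,v)$ has a zero if and only if $\zeta(v)=0$.

Replace $(c,E)$ inside the outer circle by any extension equal to $(-1,0)$ for $\|v\|\le\rho'$. The degree of the resulting mapping on $\mathbb R\times B(0,\rho)$ is still zero. Eliminating $x=-\alpha$ shows that it equals, up to sign, the winding number of $\zeta$ on the outer circle. Hence we can choose a smooth extension $(\tilde c,\tilde E)$ for which $\zeta$ is zero-free on the annulus.

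With $\tau=\tau(v)$ as in (4), the mapping

$$(x^2-\tau^2\tilde c,\ Ax+\tau\tilde E)$$

is also zero-free, as the substitution $x\mapsto\tau x$ shows. As in Lemma 1, it can be made arbitrarily $C^2$-close to $\Phi$.

**Case 5: all forms in $\mathscr Q$ are divisible by $x$, and $x^2\notin\mathscr Q$.** In suitable coordinates $(x,w)\in\mathbb R\times\mathbb C$, we have $Q=(xw,0)\in\mathbb C\times\mathbb R$. Its zeros on the unit sphere are the two poles and the equator, and Lemma 3 applies.

The trace of $\phi=(F,G)$ consists of the values of $G$ at the two zeros of $F$ near the poles, and of the loop $(\operatorname{Im}(F/w),G)$ on the curve $\operatorname{Re}(F/w)=0$ near the equator. When the two signs at the poles are fixed, a change of the winding number of this loop changes $\deg\phi$ by the same amount, up to sign. So for mappings of degree zero, the homotopy class of the trace is determined by these two signs.

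All four pairs of signs are realized by the zero-free mappings $(xw,\pm\sigma)$ and $(xw-\sigma,\pm\sigma x)$, with small $\sigma>0$. Apply Lemmas 2 and 3.

**Case 6: $u=(t,v)$, and the forms in $\mathscr Q$ depend only on $v\in\mathbb R^2$ and have no common linear factor.** Then $Q(v)\ne0$ for $v\neq0$, and the products $v_iQ_j$ span all cubic forms in $v$. By Nakayama's lemma, the ideal $J$ generated by the functions $v_i\Phi_j$ equals $\langle v\rangle^3$ modulo $t$. By (M2), there is a matrix function $K$ with $K(0)=0$ such that $(I-K)\Phi$ is a polynomial of degree at most two in $v$. We assume that $\Phi$ itself has this property.

For small $\rho$, the polynomial mappings $P_\pm=\Phi^{[\rho]}(\pm1,\cdot)$ are close to $Q$ and zero-free on $\mathbb R^2$. It suffices to join them through zero-free polynomial mappings of degree two whose quadratic parts remain close to $Q$. Indeed, the scaling $P\mapsto P^{[L]}$, $L\ge1$, then makes the affine parts small along the path as well. Choose $D$ with flat faces in the planes $t=\pm1$ around the points $(\pm1,0)$. Use the path on the upper face, and linear interpolation with a cutoff elsewhere. This joins $\Phi^{[\rho]}|_S$ to the restriction of the filling $\Psi(t,v)=P_-(v)$, so Lemma 2 applies.

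Consider first zero-free mappings with quadratic part $V(v)=(-|v|^2,v^2)$, $v\in\mathbb C$. After a translation, they have the form

$$(r-|v|^2,\ v^2+av+b\bar v+c).$$

If $r>0$, then on the circle $|v|^2=r$ the second component equals

$$(v^3+av^2+cv+br)/v.$$

The numerator is an arbitrary monic cubic without roots on this circle, and it has $W+1$ roots inside. So $W\in\{-1,0,1,2\}$, and the mappings with $r>0$ and a given $W$ form a connected set. Those with $r\le0$ have $W=0$. They can be moved into the convex set $\{r<0\}$, which is joined to the region $r>0$ through $a=b=0$, $c=1$. Thus there are exactly four path components, distinguished by consecutive values of $W$.

If $\dim\mathscr Q=3$, multiplication by an invertible matrix depending on $t$ makes the quadratic part of $\Phi(t,\cdot)$ equal to $V$. By (3), $W(P_+)=W(P_-)$, and we are done.

If $\dim\mathscr Q=2$, write $Q=(0,Q^*)$, where $Q^*(v)=(v_1^2,v_2^2)$ or $Q^*(v)=v^2$ in suitable coordinates. For a zero-free $P=(f,g)$ with quadratic part close to $Q$, put

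$$\nu(P)=W(P)-\tfrac12\deg Q^*.$$

This integer changes sign when $f$ is replaced by $-f$, and $\nu(P_+)=\nu(P_-)$ by (3).

Quadratic parts can be written as $MV$ with a $3\times3$ matrix $M$. The matrix corresponding to $Q$ has rank two. Near it, the invertible matrices form two connected sets, according to the sign of $\det M$; we call them the two sides. Every zero-free $P$ can be moved slightly to one of the sides. It can then be carried along any path $M_s$ within that side as $M_sM^{-1}P$.

For fixed invertible $M$, formula (3) shows that differences of $\nu(P)$ agree, up to a fixed sign, with differences of $W(M^{-1}P)$. Therefore, on each side, $\nu$ takes four consecutive values and determines the path component.

The values $-1,0,1$ are attained with quadratic part exactly $Q$. Indeed, take $g=(v_1^2-1,v_2^2-1)$ or $g=v^2-1$, respectively, and an affine $f$ with suitable signs at the zeros of $g$. These three mappings can be moved to either side. Hence the values on one side are $\{-1,0,1,2\}$ or $\{-2,-1,0,1\}$, and the reflection $f\mapsto-f$ shows that the values on the other side are their negatives.

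If $P_+$ and $P_-$ are on the same side, they can be joined within it. If they are on different sides, their common value of $\nu$ lies in $\{-1,0,1\}$, and both can be joined to the same one of the three mappings above. □

## 4 Finite smoothness in three variables

In Case 3, smoothness was used to obtain (5), which bounds the winding numbers by two. We now show that three continuous derivatives are not enough for Theorem 2, and that the index criterion fails in three variables in every class $C^r$, $2\le r<\infty$.

The geometric reason is that a tangent plane cuts a quadratic cone along a double line, but cuts a one-sheeted hyperboloid along two distinct lines.

**Theorem 3** *For all integers $r\ge2$ and $N\ge1$, there is a mapping $\Phi:\mathbb R^3\to\mathbb R^3$ of class $C^{2r-1}$ whose only zero is $0$, such that this zero has index zero and splits into at least $2N$ solutions under $C^r$-small perturbations.*

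*Proof* Choose a smooth compactly supported function $H:\mathbb R\to\mathbb C$ such that the curve $\eta\mapsto\eta^{2r}+H(\eta)$ avoids $0$ and winds $N+r$ times around it. Define $\Phi=(f,g)$ by

$$f(t,y,z)=tz-y^2,\qquad g(t,y,z)=z^r+t^{-r}\omega^{2r}H(y/\omega),\qquad\omega=t^{2r+1},$$

where the last term of $g$ is set to $0$ for $t=0$. The derivatives of that term of order at most $2r-1$ are $O(|t|^{-r}|\omega|)=O(|t|^{r+1})$ as $t\to0$. So $\Phi$ is of class $C^{2r-1}$, and these derivatives vanish at $t=0$.

If $t=0$, then $\Phi=0$ implies $y=z=0$. If $t\ne0$ and $f=0$, then

$$g=t^{-r}\omega^{2r}(\eta^{2r}+H(\eta))\ne0,\qquad\eta=y/\omega. \tag{6}$$

Thus $0$ is the only zero. Moreover, $\Phi(-u)=(f(u),(-1)^rg(u))$. The transformation of the range preserves orientation, while $u\mapsto-u$ reverses it. Hence the index is zero.

Put $s=(t+z)/2$ and $w=((t-z)/2,y)$, so that $f=s^2-|w|^2$. We work in a small cylinder $\{|s|\le a,\ |w|\le2a\}$. Along the circle $\{s=a,\ f=0\}$ with the point $t=0$ deleted, $\eta$ runs from $-\infty$ to $+\infty$. By (3) and (6),

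$$|W(a)|=|W(-a)|=N+r. \tag{7}$$

Let $\Psi_k=(f_k,g_k)\to\Phi$ in $C^r$, where the $\Psi_k$ have only nonsingular zeros. Relation (7) persists for large $k$. It suffices to find, along a subsequence, an intermediate zero-free slice with $|W|\le r$. Then (3) gives at least $N$ zeros on each side of this slice.

The function $f_k$ has a critical point tending to $0$. Translate it to the origin. If $f_k(0)\le0$, then strict concavity in $w$ gives $f_k<0$ on the slice $s=0$, except possibly at the origin. The origin is not a zero of $\Psi_k$, since $f_k'(0)=0$. So $W(0)=0$, as required. Assume now that $f_k(0)=\rho_k^2$, where $0<\rho_k\to0$.

We next normalize $g_k$. Consider the linear operator that sends a polynomial $K$ of degree at most $r-3$ to the terms divisible by $y^2$ in the Taylor polynomial of $Kf_k$ of order $r-1$ at $0$. It is bijective when $f_k$ is replaced by $f$, and hence also for large $k$. We can therefore subtract from $g_k$ a multiple $K_kf_k$, with $K_k\to0$, so that its Taylor polynomial $R_k$ of order $r-1$ has degree at most one in $y$. This changes neither the zeros nor their nonsingularity. For $r=2$, no subtraction is needed.

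In $C^r$ on compact sets, we now have

$$\rho_k^{-2}f_k(\rho_ku)\to f(u)+1,\qquad \rho_k^{-r}g_k(\rho_ku)=z^r+\rho_k^{-r}R_k(\rho_ku)+o(1).$$

Divide the second expression by the largest modulus of a coefficient of its polynomial part, which is at least $1$. Along a subsequence, it converges to a nonzero polynomial of degree at most $r$, and of degree at most one in $y$. Such a polynomial cannot vanish identically on the hyperboloid $y^2=tz+1$. Let $P$ be its real or imaginary part, chosen with the same property.

The complex projective closure of this hyperboloid is a smooth quadric, i.e., a product of two projective lines. On it, $P$ defines a nonzero form of bidegree $(r,r)$. Every irreducible factor of this form has exponent at most $r$. All but finitely many planes $s=\mathrm{const}$ meet the affine part of its reduced zero curve transversally and at smooth points.

Fix such a real plane $s=s_*$. On the circle $|w|^2=s_*^2+1$ in this plane, $P$ is a nonzero trigonometric polynomial. Its zeros have total multiplicity at most $2r$, and *each has multiplicity at most $r$*. By Rolle's theorem, every function sufficiently $C^r$-close to it has at most $2r$ zeros.

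Choose $s_k\to s_*$ such that the slice $s=\rho_ks_k$ of $\Psi_k$ is zero-free. The set $\{f_k>0\}$ in this slice is convex, and its boundary, after rescaling, converges in $C^r$ to the circle above. So for large $k$, the real or imaginary part of $g_k$ has at most $2r$ zeros on this boundary. Hence $|W(\rho_ks_k)|\le r$. □

## 5 Partial indices in four variables

In four variables, the index criterion fails even for polynomials. Let $u=(x,y)\in\mathbb C^2$ and

$$Q(x,y)=(xy,\ x\bar y). \tag{8}$$

In real terms, the components of $Q$ span the four products $x_iy_j$. Its zero set is the union of two planes meeting at a point, a classical example of a rigid singularity (see [6]).

Let $S$ be the unit sphere. The zeros of $Q$ on $S$ form the circles $Z_1=\{(e^{i\theta},0)\}$ and $Z_2=\{(0,e^{i\theta})\}$. Given $\phi=(f,g):S\to\mathbb C^2$, replace $g$ by

$$g-(x/\bar x)\bar f\ \text{ near }Z_1,\qquad g-(\bar y/y)f\ \text{ near }Z_2. \tag{9}$$

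This brings $Q$ to the form $(xy,0)$, so Lemma 3 applies.

If $\phi$ is close to $Q$, then $\{f=0\}$ consists of two circles, parameterized by $\theta=\arg x$ and $\theta=\arg y$, respectively. The trace of $\phi$ is the restriction of $g$ to them. Define the loop $\gamma_1=e^{-i\theta}g$ on the first circle, and $\gamma_2=e^{i\theta}g$ on the second. For zero-free $\phi$, let $\iota_1(\phi)$ and $\iota_2(\phi)$ be their winding numbers. Then

$$\deg\phi=\iota_1(\phi)+\iota_2(\phi). \tag{10}$$

Indeed, for a generic extension of $\phi$ to the ball, $\{f=0\}$ is an oriented surface bounded by the two circles, and the degree counts the zeros of $g$ on it.

**Definition 2** Let $\Phi$ be of class $C^2$, with $\Phi(u)=Q(u)+o(\|u\|^2)$ for $Q$ in (8), and let $0$ be an isolated solution. Its *partial indices* are $\iota_j=\iota_j(\Phi^{[\rho]}|_S)$, $j=1,2$, for small $\rho>0$.

By continuity, these integers do not depend on $\rho$. Their sum is the index.

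**Theorem 4** *In the setting of Definition 2, the solution $0$ splits into at least*

$$|\iota_1|+|\iota_2|-4$$

*solutions under $C^2$-small perturbations. It is $C^2$-stable if and only if*

$$\iota_1+\iota_2\ne0\quad\text{or}\quad|\iota_1|\ge3.$$

The proof uses the following bound.

**Lemma 5** *Let $T(\theta)=a_-e^{-im\theta}+a_0+a_+e^{im\theta}$ be not identically zero, where $m\in\{1,2\}$. Every zero-free loop sufficiently $C^2$-close to $T$ has winding number at most $2$ in absolute value.*

*Proof* The real or imaginary part of $T$ has the form $A+B\cos(m\theta-\theta_0)$, with $(A,B)\ne(0,0)$. If $B=0$, nearby functions have no zeros. If $B\ne0$, they have exactly $2m$ critical points, and hence at most $2m\le4$ zeros. □

*Proof (of Theorem 4)* Let $\Psi_k=(f_k,g_k)\to\Phi$ in $C^2$, where the $\Psi_k$ have only nonsingular zeros. It suffices to prove the lower bound along a subsequence.

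For the first component of $\Phi$, the pair of Wirtinger derivatives with respect to $y$ and $x$ equals $(x,y)+o(\|u\|)$. So the corresponding pair for $f_k$ vanishes at a point tending to $0$. Translate this point to the origin. The Taylor polynomial $R_k$ of $\Psi_k$ of order one then belongs to the space of affine mappings

$$R=(\alpha\bar x+\beta\bar y+c,\ \ \alpha'x+\alpha''\bar x+\beta'y+\beta''\bar y+c'). \tag{11}$$

We have $R_k\to0$. Also $R_k\ne0$, since otherwise the origin would be a singular zero.

Let $\|R\|$ be the sum of the moduli of the coefficients. Choose $\rho_k>0$ with $\|R_k^{[\rho_k]}\|=1$. Then $\rho_k\to0$, and along a subsequence,

$$\Psi_k^{[\rho_k]}\to Q+R\quad\text{in }C^2\text{ on compact sets}, \tag{12}$$

where $R\ne0$ has the form (11).

Consider $Q+R^{[L]}$ on $S$ for large $L$. By (9) and the implicit function theorem, its loops satisfy, in $C^2$ as $L\to\infty$,

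$$L\gamma_1\to\alpha''e^{-2i\theta}+\alpha'-\bar\alpha e^{2i\theta},\qquad L\gamma_2\to-\beta e^{-2i\theta}+\beta''+\beta'e^{2i\theta}. \tag{13}$$

If both limits vanish identically, then $R=(c,c')\neq0$ is constant, and

$$L^2\gamma_1\to c'e^{-i\theta}-\bar ce^{i\theta}.$$

Fix a large $L$, and choose $L_k\to L$ such that $\Psi_k$ has no zeros on the sphere of radius $L_k\rho_k$. By (12) and Lemma 5, for large $k$ the integers $\iota_j'=\iota_j(\Psi_k^{[L_k\rho_k]}|_S)$ satisfy

$$\min\{|\iota_1'|,|\iota_2'|\}\le2. \tag{14}$$

Now fix a small $\rho_0>0$. For $L_k\rho_k\le\rho\le\rho_0$, we have $\|R_k^{[\rho]}\|\le1/L_k$. The remainder $\Psi_k^{[\rho]}-Q-R_k^{[\rho]}$ is also uniformly small in $C^2$ on the unit ball, since $\Psi_k''$ is close to $Q''$ on $\bar B(0,\rho_0)$. Hence, in the shell between these two radii, $\{f_k=0\}$ consists of two disjoint annuli, swept out by the two circles.

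On the outer sphere, the winding numbers of the loops are $\iota_1$ and $\iota_2$ for large $k$. So the $j$th annulus contains at least $|\iota_j-\iota_j'|$ zeros of $\Psi_k$. By (10), the inner ball contains at least $|\iota_1'+\iota_2'|$ more. The total is at least

$$|\iota_1-\iota_1'|+|\iota_2-\iota_2'|+|\iota_1'+\iota_2'|\ \ge\ |\iota_1|+|\iota_2|-2\min\{|\iota_1'|,|\iota_2'|\}.$$

Together with (14), this proves the lower bound. The bound and the classical index condition show that the stated condition is sufficient for stability.

For necessity, let $\iota_1+\iota_2=0$ and $|\iota_1|\le2$. For small $\sigma>0$ and much smaller $\sigma'>0$, consider the following mappings. The values in the right column follow from (9).

| $\Psi$ | $\iota_1$ |
|---|---|
| $(xy-\sigma',\ x\bar y+\sigma(\bar x+y))$ | $-2$ |
| $(xy,\ x\bar y-\sigma)$ | $-1$ |
| $(xy-\sigma',\ x\bar y+\sigma(x+\bar y))$ | $0$ |
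| $(xy-\sigma,\ x\bar y)$ | $1$ |
| $(xy+\sigma(\bar x+\bar y),\ x\bar y-\sigma')$ | $2$ |

The second and fourth mappings are clearly zero-free. For $\sigma'=0$, each of the other three vanishes only at the origin. Near the origin, the equation containing $\sigma$ forces the product in the other equation to equal $-|x|^2(1+o(1))$. So for small $\sigma'>0$, they have no zeros in the closed unit ball.

All five mappings are therefore fillings, arbitrarily close to $Q$. By (10), they satisfy $\iota_2=-\iota_1$. One of them has the same partial indices as $\Phi$, and hence a homotopic trace. By Lemmas 2 and 3, the solution is removable. □

*Remark 1* Up to unimodular factors, the limits in (13) are the projections of the perturbation onto the cokernel of $Q'$ along the two planes. Their vanishing is the first-order condition for the survival of a noncritical solution in [9, Proposition 1 and Remark 1]. Thus (14) is a quantitative form of the fact that, apart from translations, no affine perturbation preserves both planes.

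*Example 1* For $N\ge3$, consider

$$\Phi(x,y)=(xy,\ x\bar y+\bar x^N+y^N).$$

Its only zero is $0$. The partial indices are $\iota_1=-N-1$ and $\iota_2=N+1$, so the index is zero. By Theorem 4, this solution splits into at least $2N-2$ solutions.

This number is exact. Adding $\sigma(\bar x+y)$ to the second component produces $N-1$ nonsingular zeros on each coordinate plane, besides the origin. Subtracting a much smaller $\sigma'>0$ from the first component then removes the origin, as in the proof above. □

*Proof (of Theorem 1)* The positive statements follow from Theorem 2. Theorem 3 with $r=2$ gives a counterexample for (a) when $p=3$, and Example 1 gives one for (b) when $p=4$.

For larger $p$, replace $\Phi(u)$ by $(\Phi(u),v)$, which preserves the index. For any $C^2$-close mapping, the last block of equations defines a $C^2$-small function $v(u)$. Substituting it into the first block gives a mapping $C^2$-close to $\Phi$. Hence stability is preserved, and so are the lower bounds on the number of solutions. □

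Example 1 also gives an implicit function theorem at a solution of index zero. Let $\Psi(\sigma,u)$ be any family with $\Psi(0,\cdot)=\Phi$ that is continuous together with its first two derivatives in $u$. Then for every $\sigma$ near $0$, the equation $\Psi(\sigma,u)=0$ has a solution $u(\sigma)$, with $u(\sigma)\to0$ as $\sigma\to0$. In particular, the smooth, analytic and polynomial versions of [3, Question 4.3] have negative answers for square systems in four or more variables.

Two questions in three variables are not addressed here. One is the least smoothness of $\Phi$ needed in Theorem 2, which exceeds $C^3$ by Theorem 3. The other is the removal of solutions of $C^\infty$ equations by $C^r$-small perturbations with $r\ge3$.
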